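# Attainable learning curves for continual learning in neural networks: Self-knowledge forgetting from one extra sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Karakida and Akaho (2022) studied a wide network trained, task after task, on fresh samples of a single target. Their replica analysis shows that the generalization error decreases when all tasks have the same size and can increase when the sizes are very unbalanced. We determine how far these statements extend when the input distribution is arbitrary. Fix the neural tangent kernel of any fully connected network with a smooth activation, any $N\ge3$, and noise-free labels. With $N$ samples in every task, the attainable learning curves are exactly the mixtures of decaying exponentials. With one extra sample in the first task, *every* continuous non-negative curve can be approximated up to a constant factor. When all tasks have at least $N$ samples, a continuous non-negative curve $g$, measured in units of the single-task error, is attainable if and only if $g(t)\le\sqrt{g(0)}$. The sizes $N$, $N+1$ and $N+2$ suffice. For the linear kernel, the sizes $N$ and $N+1$ can make the model learn its target and then return to its untrained predictions, arbitrarily many times and with high probability.

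## 1 Introduction

Forgetting in continual learning is usually attributed to differences between tasks. Karakida and Akaho (2022) found that it also occurs when all tasks share one input distribution and one target, and called this *self-knowledge forgetting*. In the neural tangent kernel (NTK) regime, they derived a decreasing learning curve for equal sample sizes and an increase of the error when a large task is followed by a much smaller one. In their experiments with one large task and many small ones, the error rises and later falls.

These findings suggest stronger guarantees. Nearly equal sizes might give a nearly monotone curve. A single unbalanced task might produce only a single bump. Since every label is correct, some fixed part of what has been learned might always survive. We show that all three statements are false without assumptions on the input distribution, and we identify exactly what remains true.

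First, equal sizes force a completely monotone curve, and this is the only restriction on its limiting shape (Section 4.1). Second, a single extra sample in the first task removes every restriction on the shape (Section 4.2). Third, we characterize all curves produced by sizes at least $N$, including their scale. One inequality is necessary and sufficient, and three consecutive sizes already produce every such curve (Section 5). Finally, we show that self-knowledge forgetting can be complete and can recur arbitrarily often in a typical run (Section 5.1).

## 2 Related work

**Continual learning.** The NTK formulation is due to Bennani et al. (2020) and Doan et al. (2021). Evron et al. (2022) analyzed continual regression as a product of projections and obtained nearly maximal forgetting from adversarial, slowly rotating tasks. In our setting all inputs form one i.i.d. stream, and the only freedom in forming tasks is where to cut it. Convergence rates for i.i.d. tasks were proved by Evron et al. (2025), Attia et al. (2025), and Schliserman and Koren (2026). Xu and Ma (2026) describe i.i.d. tasks through the positive self-adjoint operator $A\mapsto\mathbb E[PAP]$. Our necessary conditions follow quickly from this operator. Our main contribution is the matching constructions.

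**Prescribed curves.** Greenbaum et al. (1996) showed that GMRES can follow any non-increasing residual curve. Loog et al. (2019) gave learning curves that are not monotone in the sample size. Chen et al. (2021) prescribed the ascents and descents of the regression error as features are added, using noisy labels and choosing a distribution for each new feature. Moisescu-Pareja and Dohmatob (2026) obtained many interpolation peaks from groups of data with separated scales. We prescribe the values of a sequential learning curve, with one model and no label noise. To our knowledge, no such result was known for changes of task size alone.

**Method of analysis.** We use an idea from the counterexamples to norm convergence of products of projections (Paszkiewicz, 2012; Kopecká and Müller, 2014; Kopecká and Paszkiewicz, 2017). A plane and a nested family of subspaces can rotate a vector almost without loss, and separated time scales can select members of the family. We show how to generate these projections from i.i.d. samples through the difference between $N$ and $N+1$. The passage to a fixed NTK uses the flat limit of kernel interpolation (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021). We prove the versions that we need.

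## 3 Preliminaries

### 3.1 Sequential training in the NTK regime

Let $\Theta(x,x')=\langle\psi(x),\psi(x')\rangle$ be a kernel with a separable feature space. Let $p$ be an input distribution with $\mathbb E\,\Theta(x,x)<\infty$, and put $\Sigma=\mathbb E\,\psi(x)\psi(x)^\top$. The target is
$$\bar f(x)=\langle\bar w,\psi(x)\rangle,\qquad \bar w\sim\mathcal N(0,\Sigma).$$
This is the target distribution of Karakida and Akaho, whose coefficients have the kernel eigenvalues as variances. We keep the constant mode, which their main text omits for convenience.

A *schedule* is a list of sample sizes $(N_1,\dots,N_K)$. Task $n$ consists of $N_n$ fresh i.i.d. inputs $X_n$ from $p$ with exact labels. Starting from $f_0=0$, training gives
$$f_n(x)=f_{n-1}(x)+\Theta(x,X_n)\,\Theta(X_n,X_n)^{+}\big(\bar f(X_n)-f_{n-1}(X_n)\big).\tag{1}$$
Let $P_n$ be the orthogonal projector onto the complement of the features of task $n$, and let $M_n=P_n\cdots P_1$. Then $\bar f-f_n=\langle M_n\bar w,\psi\rangle$. The generalization error is therefore
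$$E_n:=\mathbb E\|\bar f-f_n\|_{L^2(p)}^2=\mathbb E\operatorname{tr}(\Sigma M_n\Sigma M_n^\top)=\mathbb E\langle\psi(x),M_n\psi(x')\rangle^2,\tag{2}$$
where $x,x'\sim p$ are independent of each other and of the training inputs. We write $E_*$ for the error after a single task of size $N$.

### 3.2 Smooth kernels and attainable curves

We call a kernel on unit-norm inputs *smooth* if
$$\Theta(x,x')=k(x^\top x'),\qquad k(s)=\sum_{j\ge0}c_js^j,\qquad c_j\ge0,\qquad 0<k'(1)=\sum_j jc_j<\infty.$$
This includes the NTK of a fully connected network of any depth with tanh, erf, GELU or softplus activation (Section A.2). It also includes the Gaussian kernel. It does not include the ReLU NTK.

Put $t_n=(n-1)/(K-1)$. Fix a smooth kernel, $N$, and a class of schedules. A continuous function $g:[0,1]\to[0,\infty)$ is *attainable* if, for every $\varepsilon>0$, there are a distribution $p$ on the unit sphere of some $\mathbb R^D$ and a schedule in the class with $K>1/\varepsilon$, such that $E_*>0$ and
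$$\max_{1\le n\le K}\big|E_n/E_*-g(t_n)\big|\le\varepsilon.$$
The approximation must thus hold after every task.

## 4 Learning curves at and near equal sample sizes

### 4.1 Equal sample sizes

**Theorem 1.** *Suppose $N_n=N$ for all $n$.*

*(a) For every kernel and input distribution, $E_n=\int_{[0,1)}s^n\,d\nu(s)$ for a finite positive measure $\nu$.*

*(b) For every smooth kernel and $N\ge3$, a continuous function $g$ is attainable if and only if $g(t)=\int e^{-\lambda t}d\mu(\lambda)$ for a probability measure $\mu$ on $[0,\infty)$.*

Part (a) proves the monotonicity in Theorem 4 of Karakida and Akaho at every finite $N$, without the replica method. It also shows that the curve is log-convex and that its successive differences alternate in sign. Part (b) shows that no further restriction on the limiting curve is possible.

### 4.2 One extra sample

We next take a larger first task followed by equal ones, as in their forgetting experiments, but with the least possible imbalance.

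**Theorem 2.** *Fix a smooth kernel and $N\ge3$. Let $g:[0,1]\to[0,\infty)$ be continuous and $\varepsilon>0$. For every sufficiently large $K$, there are a distribution on a unit sphere and a constant $c>0$ such that the schedule $(N+1,N,N,\dots,N)$ gives*
$$\max_{1\le n\le K}|E_n/c-g(t_n)|\le\varepsilon.$$

In particular, the curve can have any number of peaks at prescribed times, each exceeding $E_1$ and the neighboring valleys by any factor. If one sample is discarded from the first task, Theorem 1 makes the curve for the same distribution completely monotone.

The free factor $c$ is necessary. For this schedule, Section A.1 shows that
$$\sum_{n\ge2}|E_{n+1}-E_n|\le\sqrt{E_1E_*}\le E_*.\tag{3}$$

**Mechanism.** On a small cluster of inputs, interpolating $m$ samples fits a constant and $m-1$ directions. If the directions have widely separated scales, those with the largest scales are fitted. We can therefore place a direction where $N+1$ samples reach it and $N$ samples do not.

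Let $V$ be a finite-dimensional Euclidean space, and let $d_1,\dots,d_N$ be orthonormal vectors orthogonal to $V$. Let $U,U'\in V$ be independent random vectors with finitely many values, each value being zero or a unit vector. We call a nonzero $U$ an *early mark* and a nonzero $U'$ a *late mark*. Choose a unit vector $v\in V$, and let $(b,b')$ be either $(v,d_N)$ or $(d_N,v)$. For $\tau>0$, define
$$Y=\sum_{l=1}^{N+3}\tau^l\xi_ls_l,\qquad (s_1,\dots,s_{N+3})=(U,d_1,\dots,d_{N-1},U',b,b'),\tag{4}$$
where the $\xi_l$ are i.i.d. uniform on $[1,2]$ and independent of the marks. To *delete* a unit vector $u$ means to apply $I-uu^\top$.

**Lemma 3.** *Let $Y_1,\dots,Y_m$ be independent copies of $Y$, with $1\le m\le N+2$. They are almost surely affinely independent. Let $Q$ project onto the orthogonal complement of their differences. In each case below, $Q$ converges almost surely as $\tau\to0$ to a projector that preserves $V$ and acts on $V$ as stated.*

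*(i) Suppose $m\le N$ and there is at most one early mark. If there is one and $m\ge2$, it is deleted. Otherwise the action is the identity. Late marks have no effect.*

*(ii) Suppose $m=N+1$, with no early mark and at most one late mark. If there is a late mark, it is deleted. Otherwise $v$ is deleted when $b=v$, and the action is the identity when $b=d_N$.*

*(iii) Suppose $m=N+2$, with no marks. Then $v$ is deleted.*

For Theorem 2, the extra sample deletes $v$. This leaves a residual whose coordinates contribute to a test prediction with prescribed signed weights. Later tasks delete those coordinates at different rates, and the resulting sums of exponentials approximate any continuous function. Sections B and C give the proofs.

## 5 Learning curves of general schedules

When the sizes may change repeatedly, we can determine the possible scales as well as the shapes.

**Theorem 4.** *Consider all schedules with $N_n\ge N$ for every $n$.*

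*(a) For every kernel and input distribution, $E_n\le\sqrt{E_1E_*}$ for all $n\ge1$.*

*(b) For every smooth kernel and $N\ge3$, a continuous function $g\ge0$ is attainable if and only if*
$$g(t)\le\sqrt{g(0)}\qquad(0\le t\le1).\tag{5}$$
*It suffices to take $N_1=N+2$ and $N_n\in\{N,N+1\}$ for $n\ge2$, with an arbitrarily small fraction of tasks of size $N+1$. If $g(0)=1$, one can take $N_1=N$ instead.*

The proofs are in Sections A.1 and D. As an example, suppose the first task reduces the error to $10^{-4}E_*$. Later tasks can never raise it above $10^{-2}E_*$. They can, however, make it follow any continuous path below that level, to any accuracy. Allowing arbitrarily large imbalance adds no curves to those obtained from three consecutive sizes.

### 5.1 Complete self-knowledge forgetting

In our constructions for smooth kernels, the error is carried by test inputs of small probability, and $E_*$ is small compared with the error of the zero predictor. For the linear kernel we can remove both features and control individual runs.

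**Theorem 5.** *Let $\Theta(x,x')=x^\top x'$, without normalization of the inputs. Let $N\ge3$ and $0<\varepsilon<1$, and let $h:[0,1]\to[-1,1]$ be continuous with $h(0)=1$. There exist*

- *a distribution $p=(1-\varepsilon)p_G+\varepsilon p'$ on some $\mathbb R^D$, where $p_G$ is a centered Gaussian, and*
- *a schedule in $\{N,N+1\}$ of length $K>1/\varepsilon$, with at most $\varepsilon K$ entries equal to $N+1$,*

*such that, with probability at least $1-\varepsilon$ over the target and all training inputs,*
$$\max_{1\le n\le K}\|\bar f-f_n-h(t_n)\bar f\|_{L^2(p)}\le\varepsilon\|\bar f\|_{L^2(p)}\quad\text{and}\quad\|\bar f\|_{L^2(p')}\le\varepsilon\|\bar f\|_{L^2(p)}.$$

The second inequality says that the target is carried by the Gaussian majority of the inputs. Let $h$ move back and forth between $1$ and $0$. Then $f_n$ approaches $\bar f$, returns to nearly zero, and approaches $\bar f$ again, as often as we wish. Throughout, the model interpolates correctly labeled i.i.d. data. The proof is in Section D.3.

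## 6 Discussion

Equal sample sizes make all tasks act through one positive self-adjoint operator, and this explains the monotone learning curve. The guarantee does not survive a change of one sample, however large $N$ is. For general schedules, inequality (5) is the only distribution-free restriction on continuous limiting curves.

Our examples do not contradict the replica formulas of Karakida and Akaho, which rely on a Gaussian approximation of the features. They show that a guarantee for nearly balanced tasks needs some assumption on the distribution. By Theorem 5, closeness to a Gaussian in total variation is not enough.

The constructions use widely separated scales and very many tasks, and we do not claim that they resemble natural data. We have not optimized $K$ or $D$. It remains open which curves are attainable for the ReLU NTK, where $k'(1)=\infty$ and our flat-limit argument fails.

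## References

- A. Attia, M. Schliserman, U. Sherman, T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.
- S. Barthelmé, K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42, 2021.
- M. A. Bennani, T. Doan, M. Sugiyama. Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942, 2020.
- L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.
- T. Doan, M. A. Bennani, B. Mazoure, G. Rabusseau, P. Alquier. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. *AISTATS*, 2021.
- T. A. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43, 2002.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
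- I. Evron, R. Levinstein, M. Schliserman, U. Sherman, T. Koren, D. Soudry, N. Srebro. From continual learning to SGD and back: Better rates for continual linear models. arXiv:2504.04579, 2025.
- A. Greenbaum, V. Pták, Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.* 17, 1996.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- R. Karakida, S. Akaho. Learning curves for continual learning in neural networks: Self-knowledge transfer and forgetting. *ICLR*, 2022. arXiv:2112.01653.
- E. Kopecká, V. Müller. A product of three projections. *Studia Math.* 223, 2014.
- E. Kopecká, A. Paszkiewicz. Strange products of projections. *Israel J. Math.* 219, 2017. arXiv:1508.05029.
- M. Loog, T. Viering, A. Mey. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.
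- M.-A. Moisescu-Pareja, E. Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002, 2026.
- A. Paszkiewicz. The Amemiya–Ando conjecture falls. arXiv:1203.3354, 2012.
- M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
- Z. Xu, X. Ma. From order to distribution: An exact operator framework for forgetting in continual learning. arXiv:2604.13460, 2026.

# Supplementary Materials

## A General facts

### A.1 Proofs of Theorem 1(a), Theorem 4(a) and inequality (3)

We work in the space of Hilbert–Schmidt operators, with $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Define $T_mA=\mathbb E[PAP]$, where $P$ is the projector of a task of size $m$. The map $A\mapsto PAP$ is itself an orthogonal projector, and adding a sample shrinks its range. Together with the independence of the tasks, this gives
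$$0\preceq T_{m+1}\preceq T_m\preceq I,\qquad E_n=\langle\Sigma,T_{N_n}\cdots T_{N_1}\Sigma\rangle.\tag{S.1}$$

For equal sizes, let $\nu$ be the spectral measure of $T_N$ at $\Sigma$. Then $E_n=\int s^nd\nu$. If $T_NA=A$, then $\mathbb E\|PAP\|^2=\|A\|^2$, so $PAP=A$ almost surely. Hence $A\psi(x)=0$ for almost every $x$, and $\langle A,\Sigma\rangle=0$. Thus $\nu$ has no atom at $1$, which proves Theorem 1(a).

For $m\ge N$, (S.1) gives $\|T_m\Sigma\|^2\le\langle\Sigma,T_m\Sigma\rangle\le E_*$. For $n\ge2$, it follows that
$$E_n\le\|T_{N_n}\Sigma\|\,\|T_{N_1}\Sigma\|\le\sqrt{E_*E_1}.$$
The case $n=1$ follows from $E_1\le E_*$. This proves Theorem 4(a).

For the schedule of Theorem 2 and $n\ge2$, we have $E_n=\langle T_N\Sigma,T_N^{n-2}T_{N+1}\Sigma\rangle=\int s^{n-2}d\nu'$. The signed spectral measure $\nu'$ on $[0,1]$ has total variation at most $\|T_N\Sigma\|\,\|T_{N+1}\Sigma\|\le\sqrt{E_*E_1}$. Since $\sum_{n\ge2}s^{n-2}(1-s)\le1$, inequality (3) follows. ∎

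### A.2 Smooth activations give smooth kernels

Let the activation $\phi$ be nonconstant and $C^2$, with $\phi''$ of at most polynomial growth, and let $\sigma_w>0$. The NTK is given by the recursion (Jacot et al., 2018)
$$C_{l+1}=\sigma_w^2\,\mathbb E[\phi(u)\phi(u')]+\sigma_b^2,\qquad \Theta_{l+1}=C_{l+1}+\sigma_w^2\,\mathbb E[\phi'(u)\phi'(u')]\,\Theta_l.$$
Here $(u,u')$ is centered Gaussian with covariance kernel $C_l$. The initial kernel $\Theta_1=C_1$ is affine in $x^\top x'$, with positive slope and non-negative intercept.

For standard Gaussians with correlation $s$, the Hermite expansion gives $\mathbb E[F(u)F(u')]=\sum_j\hat F_j^2s^j$ and $\sum_jj\hat F_j^2=\mathbb E F'(u)^2$. The last quantity is finite when $F$ is a rescaling of $\phi$ or $\phi'$, and positive in the former case. Non-negative coefficients and a finite derivative at $1$ are preserved under sums, products, and composition with an inner series normalized to equal $1$ at $1$. Induction on $l$ shows that the NTK is smooth.

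Our constructions choose $D$ before using $k$, so the normalization of the first layer may depend on $D$.

## B Two building blocks

### B.1 Proof of Lemma 3

Condition on the marks and their coefficients. The projection of $Y$ onto the $(N+1)$-dimensional space spanned by $d_1,\dots,d_{N-1},b,b'$ then has a density. Hence up to $N+2$ copies are almost surely affinely independent.

For $m=1$ we have $Q=I$, so let $m\ge2$. Go through the positions in (4) in order, skip those that vanish in all copies, and let $\mathcal I$ consist of the first $m-1$ remaining positions. The corresponding vectors are:

- in (i), either $d_1,\dots,d_{m-1}$, or the early mark followed by $d_1,\dots,d_{m-2}$;
- in (ii), $d_1,\dots,d_{N-1}$ followed by the late mark, or by $b$ if there is none;
- in (iii), $d_1,\dots,d_{N-1},b,b'$.

Call these vectors $s_l$, $l\in\mathcal I$. They are orthonormal, and each lies in $V$ or is orthogonal to $V$. We have
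$$Y_i=\sum_{l\in\mathcal I}\tau^lA_{il}s_l+O(\tau^{1+\max\mathcal I}),$$
where $A$ does not depend on $\tau$. At most one column of $A$ belongs to a mark, and that column has exactly one nonzero entry. The other columns are independent and have densities. Therefore the $m\times m$ matrix $[\mathbf 1,A]$ is almost surely invertible.

For each $l\in\mathcal I$, choose weights $\lambda_i$ with $\sum_i\lambda_i=0$ and $\sum_i\lambda_iA_{il'}=\delta_{ll'}$. Then
$$\tau^{-l}\sum_i\lambda_iY_i=s_l+O(\tau),$$
and this vector lies in the span of the differences. That span has dimension at most $m-1$. Hence $Q\to I-\sum_{l\in\mathcal I}s_ls_l^\top$, which gives all three cases. ∎

### B.2 Passing to a fixed smooth kernel

**Lemma 6.** *Fix a smooth kernel, a bounded random vector $Y\in\mathbb R^{D-1}$, a matrix $S\succeq0$, and finitely many schedules with all sizes at least $3$. Suppose the copies of $Y$ in each task are almost surely affinely independent. Let $Q_n$ project onto the complement of their differences, and put*
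$$\tilde E_n=\mathbb E\operatorname{tr}(S\,Q_n\cdots Q_1\,S\,Q_1\cdots Q_n).$$
*For every $\delta>0$, there are a distribution on the unit sphere of $\mathbb R^D$ and $c>0$ such that $|E_n/c-\tilde E_n|\le\delta$ for all $n$ and all the given schedules.*

*Proof.* Take a bounded random vector $A$ with $\mathbb EAA^\top=S$. For small $r>0$, let $y$ be a copy of $A$ with probability $r$ and a copy of $rY$ otherwise. We call the first case *rare*. Let $e_0$ be a unit vector orthogonal to $\mathbb R^{D-1}$. For small $\beta>0$, use the input
$$x(y)=\sqrt{1-\beta^2|y|^2}\,e_0+\beta y,\qquad\text{and put}\qquad \Delta(y)=\frac{\psi(x(y))-\psi(e_0)}{\beta\sqrt{k'(1)}}.$$

We have $|\psi(x)-\psi(x')|^2=2(k(1)-k(x^\top x'))$. Also $k(1)-k(s)\le k'(1)(1-s)$ on $[-1,1]$, and the ratio of the two sides tends to $1$ as $s\to1$. On bounded sets, for small $\beta$ and as $\beta\to0$, it follows that
$$|\Delta(y)-\Delta(y')|^2\le2|y-y'|^2,\qquad \langle\Delta(y),\Delta(y')\rangle\to y^\top y',\qquad \langle\Delta(y),\psi(e_0)\rangle\to0.\tag{S.2}$$
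The middle statement uses polarization and $\Delta(0)=0$.

Let $y,y'$ be independent fresh draws. Each $P_n$ annihilates the features of its task. Thus, for any $y_*$ in task $n$ and any $y_*'$ in task $1$,
$$G:=\frac{\langle\psi(x(y)),M_n\psi(x(y'))\rangle}{\beta^2k'(1)}=\big\langle\Delta(y)-\Delta(y_*),\,M_n(\Delta(y')-\Delta(y'_*))\big\rangle.$$
In particular, $|G|\le2|y-y_*|\,|y'-y'_*|$. We split $\mathbb EG^2$ according to the training inputs. The constants below may depend on $Y$, $A$ and the schedules, but not on $r$ or $\beta$.

*Task $1$ or task $n$ consists only of rare inputs.* This has probability at most $2r^3$, and $G$ is bounded. The contribution is $O(r^3)$.

*Some training input is rare, but the previous case does not occur.* This has probability $O(r)$. Choose $y_*,y_*'$ that are not rare. Averaging over $y,y'$ gives $\mathbb E_{y,y'}G^2=O(r^2)$, so the contribution is again $O(r^3)$.

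*No training input is rare.* This has probability $1-O(r)$. Write the inputs of task $j$ as $y_{j,i}=rY_{j,i}$. Its features span the same space as
$$\psi(e_0)+\beta\sqrt{k'(1)}\,\Delta(y_{j,1})\quad\text{and}\quad\Delta(y_{j,i})-\Delta(y_{j,1}),\ \ i\ge2.$$
By (S.2), all inner products among these vectors and the two test vectors in $G$ converge. The limits are obtained by replacing the first vector of each task with $\sqrt{k(1)}\,e_0$ and each remaining $\Delta(y)$ with $y$. The limiting Gram matrix of each task is invertible by affine independence. Writing $P_j=I-F_j(F_j^\top F_j)^{-1}F_j^\top$, with these spanning vectors as the columns of $F_j$, shows that $G$ is continuous in the inner products. Therefore, almost surely,
$$G\to\langle y-rY_{n,1},\,Q_n\cdots Q_1(y'-rY_{1,1})\rangle.$$
Given the training inputs, the two test vectors are independent, and each has second-moment matrix $rS+O(r^2)$. By dominated convergence, this case contributes $r^2\tilde E_n+O(r^3)$ in the limit.

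Put $c=(r\beta^2k'(1))^2$. By (2), $\limsup_{\beta\to0}|E_n/c-\tilde E_n|=O(r)$. Choose $r$ and then $\beta$. ∎

We apply Lemma 6 to the vector (4). If $S=aa^\top$ for a unit vector $a$, then
$$\tilde E_n=\mathbb E\langle a,Q_n\cdots Q_1a\rangle^2.\tag{S.3}$$
In general, the random variable defining $\tilde E_n$ lies in $[0,\operatorname{tr}S^2]$. Events of small probability therefore contribute little, uniformly in $\tau$.

## C Proofs for Section 4

### C.1 Proof of Theorem 1(b)

*Necessity.* Here $E_1=E_*$. By part (a) and the substitution $\lambda=-(K-1)\log s$, each normalized curve has the form $E_n/E_*=\int e^{-\lambda t_n}d\mu_K(\lambda)$ for $n\ge2$. Here $\mu_K$ is a probability measure on the compact space $[0,\infty]$. Along a sequence of curves approximating $g$, pass to a weak limit $\mu$.

If $t_n\to t>0$, then $e^{-\lambda t_n}\to e^{-\lambda t}$ uniformly in $\lambda$. Hence $g(t)=\int_{[0,\infty)}e^{-\lambda t}d\mu$ for $t>0$. Continuity and $g(0)=1$ give $\mu([0,\infty))=1$.

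*Sufficiency.* By uniform approximation, assume $g(t)=\sum_{i=1}^m\mu_ie^{-\lambda_it}$ with $\mu_i\ge0$ and $\sum_i\mu_i=1$. Take $V=\mathbb R^m$, $S=\sum_i\sqrt{\mu_i}\,e_ie_i^\top$, any $v$, and $U'=0$. Let $U=e_i$ with probability $\lambda_i/(NK)$ and $U=0$ otherwise.

With probability $1-O(1/K)$, no task has two marks. On that event, Lemma 3(i) says that each task deletes its mark, if any, in the limit $\tau\to0$. For large $K$ and then small $\tau$, $\tilde E_n$ is thus uniformly close to
$$\sum_i\mu_i\big(1-\lambda_i/(NK)\big)^{Nn}=g(t_n)+O(1/K).$$
In particular, $\tilde E_1$ is close to $1$. Lemma 6 completes the proof. ∎

### C.2 Proof of Theorem 2

Apply the Weierstrass theorem, in the variable $e^{-t}$, to $e^t(\sqrt{g(t)}+\delta)$ for a small $\delta>0$. This gives
$$h(t)=\sum_{i=1}^m\gamma_ie^{-it},\qquad h(0)>0,\qquad \|h^2-g\|_\infty\le\varepsilon/4.$$
By appending a term, we may assume $\gamma_m=0$. Let $V$ have an orthonormal basis $e_{ij}$ with $i\le m$ and $j\le L$, where $L\ge4\sum_i\gamma_i^2/\varepsilon$. Put
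$$a=\frac1{\sqrt{mL}}\sum_{i,j}e_{ij},\qquad w=\lambda\sqrt{\frac mL}\sum_{i,j}\gamma_ie_{ij},\qquad \lambda=\frac{\sum_i\gamma_i}{m\sum_i\gamma_i^2}>0.$$
Then $|w|^2=\langle a,w\rangle$, and $w\ne a$ because $\gamma_m=0$. Deleting $v=(a-w)/|a-w|$ therefore maps $a$ to $w$.

In (4), take $(b,b')=(v,d_N)$ and $U'=0$. Let $U=e_{ij}$ with probability $i/(NK)$ and $U=0$ otherwise. With probability $1-O(1/K)$, the first task has no mark and no task has two. On this event, Lemma 3 gives
$$\lim_{\tau\to0}\langle a,Q_n\cdots Q_1a\rangle=\frac\lambda L\sum_{i,j}\gamma_i\chi_{ij}(n),\tag{S.4}$$
where $\chi_{ij}(n)$ indicates that $e_{ij}$ has not appeared in tasks $2,\dots,n$. The right side is the inner product of $a$ with a coordinate projection of $w$, so its absolute value is always at most $1$.

As $K\to\infty$, uniformly in $n$,
$$\mathbb E\chi_{ij}(n)=\big(1-\tfrac i{NK}\big)^{N(n-1)}=e^{-it_n}+o(1).$$
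For distinct pairs, the same calculation gives $\mathbb E\chi_{ij}(n)\chi_{i'j'}(n)=e^{-(i+i')t_n}+o(1)$. The second moment of the right side of (S.4) is therefore
$$\lambda^2\Big[h(t_n)^2+\frac1L\sum_i\gamma_i^2\big(e^{-it_n}-e^{-2it_n}\big)\Big]+o(1).$$
The bracket is within $\varepsilon/2$ of $g(t_n)$. Take $S=aa^\top$. For every large $K$ and then small $\tau$, (S.3) gives $|\tilde E_n/\lambda^2-g(t_n)|\le3\varepsilon/4$ for all $n$. Apply Lemma 6 with accuracy $\lambda^2\varepsilon/4$, and multiply its constant $c$ by $\lambda^2$. ∎

## D Proofs for Section 5

### D.1 Steering the residual with two sample sizes

Let $a,a^\perp$ be orthonormal and let $\theta:[0,1]\to\mathbb R$ be Lipschitz. Put
$$a(t)=\cos\theta(t)\,a+\sin\theta(t)\,a^\perp,\qquad v=-\sin\theta(0)\,a+\cos\theta(0)\,a^\perp,$$
and take $(b,b')=(d_N,v)$ in (4). For later use, we allow each copy of $Y$ to be *kept* independently with a fixed probability $\omega\in(0,1]$. The projector $Q_n$ is formed from the kept copies, with $Q_n=I$ if there are none.

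**Lemma 7.** *For every $\delta>0$, there exist a space $V$ containing $a$ and $a^\perp$, marks $U,U'$ that are each nonzero with probability at most $\delta$, and sizes $N_2,\dots,N_K\in\{N,N+1\}$ with the following properties. We have $K>1/\delta$, at most $\delta K$ sizes equal $N+1$, and for all sufficiently small $\tau$,*
$$\Pr\Big(\max_{2\le n\le K}|Q_n\cdots Q_2\,a(0)-a(t_n)|\le\delta\Big)\ge1-\delta.$$

*Proof.* We use the same letter for a subspace of $V$ and its orthogonal projector. Let $W=\operatorname{span}(a,a^\perp)$, and let $\ell$ be a Lipschitz constant of $\theta$. Choose $0<\delta'<1$ with $3\sqrt{2\delta'}+2\delta'<\delta$, and an integer $J\ge\max(1,\ell,\ell^2)/\delta'$. Write $a_j=a(j/J)$.

**Step 1: nested subspaces.** This step adapts Lemma 2.1 of Kopecká and Paszkiewicz (2017). Projecting $a_0$ successively onto the lines through $a_1,\dots,a_j$ gives a multiple of $a_j$. Its coefficient is a product of cosines and lies between $1-\ell^2/(2J)\ge1-\delta'/2$ and $1$.

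Let $z_1,\dots,z_J$ be orthonormal and orthogonal to $W$, and put $V=W\oplus\operatorname{span}(z_1,\dots,z_J)$. We choose $\alpha_j>0$ and positive integers $R_j$ inductively so that $Z_j=\operatorname{span}(a_i+\alpha_iz_i:1\le i\le j)$ satisfies
$$\|(WZ_jW)^{R_j}-a_ja_j^\top\|<\delta'/(2J).\tag{S.5}$$

Start with $Z_0=\{0\}$. Given $Z_{j-1}$, let $Z_j'=Z_{j-1}+\mathbb Ra_j$. Comparing the $z_i$ coordinates shows that $Z_j'$ has dimension $j$ and that $Z_j'\cap W=\mathbb Ra_j$. The powers of the positive contraction $WZ_j'W$ therefore converge to $a_ja_j^\top$. Choose $R_j$ so that (S.5) holds with $Z_j'$ in place of $Z_j$. Since $Z_j\to Z_j'$ as $\alpha_j\to0$, it also holds for small $\alpha_j>0$.

Set $w_0=a_0$ and $w_j=(WZ_j)^{R_j}w_{j-1}\in W$. Summing the errors in (S.5) gives
$$|w_j-a_j|\le\delta'\qquad(0\le j\le J).\tag{S.6}$$

**Step 2: marks and schedule.** Choose an orthonormal basis $e_1,\dots,e_{J+2}$ of $V$ with $Z_j=\operatorname{span}(e_1,\dots,e_j)$. For a large integer $q$, put
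$$p_i=q^{2i-4J-6},\qquad L_j=q^{4J+5-2j},\qquad L=q^{4J+7},\qquad R=\max_jR_j.$$
Let $U=z_i$ with probability $p_0$ for each $1\le i\le J$. Let $U'=e_i$ with probability $p_i$ for each $1\le i\le J+2$. Both are zero otherwise.

A *$Z_j$-block* consists of $L_j$ tasks of size $N+1$. A *$W$-block* consists of $L$ tasks of size $N$. Stage $j$ consists of $R_j$ repetitions of a $Z_j$-block followed by a $W$-block. We lengthen its last $W$-block so that the stage has exactly $2RL$ tasks. Stages $1,\dots,J$ make up tasks $2,\dots,K$, where $K=1+2JRL$. Thus $t_n\in[(j-1)/J,j/J]$ during stage $j$, and at most $q^{-4}K$ tasks have size $N+1$.

The number of blocks does not depend on $q$. As $q\to\infty$, the following statements hold simultaneously with probability tending to one.

1. No task of size $N+1$ has an early mark or two late marks, and no task of size $N$ has two early marks. The expected number of violations is $O(L_1p_0+L_1p_{J+2}^2+Lp_0^2)=O(1/q)$.
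2. No $Z_j$-block has a late mark $e_i$ with $i\le j$. The expected number of violations is $O(L_jp_j)=O(1/q)$.
3. For each $i>j$, every $Z_j$-block has a task with all copies kept and a late mark $e_i$. Each failure has probability at most $\exp(-\omega^{N+1}p_{j+1}L_j)=\exp(-\omega^{N+1}q)$.
4. For each $i$, every $W$-block has a task with all copies kept and an early mark $z_i$. Each failure has probability at most $\exp(-\omega^Np_0L)=\exp(-\omega^Nq)$.

Fix $q$ so that this event has probability greater than $1-\delta/2$ and the requirements on $K$, the sizes and the marks hold. On this event, apply Lemma 3 and let $\tau\to0$.

Each task in a $Z_j$-block acts on $V$ as the identity or deletes some $e_i$ with $i>j$. Tasks with at most $N$ kept copies act as the identity, by case (i). Every $e_i$ with $i>j$ is deleted at least once. These deletions commute, so the block acts as $Z_j$, and each initial part of it acts as an orthogonal projector.

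Likewise, a $W$-block deletes exactly the vectors $z_i$, because late marks have no effect at size $N$. It acts as $W$, and its initial parts are orthogonal projectors. Starting from $a_0$, the state after stage $j$ is therefore $w_j$.

**Step 3: intermediate tasks.** The norms of the states never increase, so by (S.6) they all lie in $[1-\delta',1]$. If one state is an orthogonal projection of another, their distance is thus at most $\sqrt{2\delta'}$.

Put $B=WZ_jW$. Since $0\preceq B\preceq I$ and $(1-s)^2\le1-s^2$ on $[0,1]$, for $i\le R_j$ we have
$$|w_{j-1}-B^iw_{j-1}|^2\le|w_{j-1}|^2-|B^iw_{j-1}|^2\le2\delta'.$$
Every state in stage $j$ is reached from some state $B^iw_{j-1}$ by an initial part of a $Z_j$-block, or by a whole $Z_j$-block and an initial part of a $W$-block. It is therefore within $3\sqrt{2\delta'}$ of $w_{j-1}$. Its distance from $a(t_n)$ is at most $3\sqrt{2\delta'}+\delta'+\ell/J<\delta$.

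Finally, $K$ is fixed and the projectors converge almost surely on our event. The claim follows for all small $\tau$. ∎

### D.2 Proof of Theorem 4(b)

Necessity follows from part (a), after dividing by $E_*$ and using the continuity of $g$.

Conversely, suppose (5) holds. If $g(0)>0$, define $\theta(t)=\arccos\big(\sqrt{g(t)}/g(0)^{1/4}\big)$. If $g(0)=0$, put $\theta\equiv\pi/2$. In both cases $\theta$ is continuous and
$$g(t)=\cos^2\theta(0)\,\cos^2\theta(t).$$
By uniform approximation with the same initial value, we may assume that $\theta$ is Lipschitz.

Apply Lemma 7 with $\omega=1$, and take $N_1=N+2$ and $S=aa^\top$. With probability at least $1-2(N+2)\delta$, the first task has no marks. By Lemma 3(iii), it then deletes $v$ in the limit $\tau\to0$, which maps $a$ to $\cos\theta(0)\,a(0)$. For small $\tau$, Lemma 7 and (S.3) give
$$\tilde E_n=\cos^2\theta(0)\cos^2\theta(t_n)+O(N\delta)$$
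uniformly in $n$. For the one-task schedule $(N)$, Lemma 3(i) gives $\tilde E_1=1-O(N\delta)$.

Apply Lemma 6 to these two schedules together and take the ratio of the errors. This gives $E_n/E_*=g(t_n)+O(N\delta)$ for all $n$, and $\delta$ is arbitrary.

If $g(0)=1$, then $\theta(0)=0$ and $a(0)=a$. An unmarked first task of size $N$ fixes $a$ in the limit, so the same argument works with $N_1=N$. ∎

### D.3 Proof of Theorem 5

Choose a Lipschitz function $\theta$ with $\theta(0)=0$ and $\|\cos\theta-h\|_\infty\le\varepsilon/8$. Apply Lemma 7 with $\omega=\varepsilon$ and small $\delta$, and take $N_1=N$. With probability at least $1-N\delta$, the first task has no early mark and fixes $a$ in the limit. Hence, for all small $\tau$,
$$\Pr\Big(\max_n|\langle a,Q_n\cdots Q_1a\rangle-h(t_n)|\le\varepsilon/4\Big)\ge1-\varepsilon/2.\tag{S.7}$$

Let $\mathcal C=\mathbb Re_0\oplus V\oplus\operatorname{span}(d_1,\dots,d_N)$, where $e_0$ is a new orthogonal unit vector. For a large integer $\Lambda$, define inputs in $\mathcal C\oplus\mathbb R^{\Lambda^6}$ by
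$$x=\begin{cases}(e_0+Y)/\Lambda&\text{with probability }\varepsilon,\\ \xi a+\Lambda\zeta&\text{with probability }1-\varepsilon.\end{cases}$$
Here $\xi\sim\mathcal N(0,1)$, and $\zeta\sim\mathcal N(0,\Lambda^{-6}I)$ is an independent vector in the second summand. The two cases define $p'$ and $p_G$. The inputs from $p'$ play the role of the kept copies.

**The projectors.** Let $P_n^0$ project onto the complement of the inputs from $p'$ in task $n$. It does not depend on $\Lambda$ when restricted to $\mathcal C$. Extend $Q_n$ by the identity to the whole space. If the task has no such input, then $P_n^0=Q_n=I$. Otherwise, $P_n^0$ equals $Q_n$ minus the projector onto the line through $Q_n(e_0+Y_1)=e_0+O(\tau)$.

Thus $|P_n^0u-Q_nu|=O(\tau)|u|$ for $u\perp e_0$. Since $Q_n$ preserves $e_0^\perp$, telescoping gives
$$|P_n^0\cdots P_1^0a-Q_n\cdots Q_1a|=O(K\tau).$$
Fix $\tau$ so that this is at most $\varepsilon/8$ and (S.7) holds. From now on only $\Lambda$ varies.

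The difference $P_n^0-P_n$ projects onto the span of the vectors $P_n^0x_i/\Lambda=\zeta_i+\xi_iP_n^0a/\Lambda$, where $x_i$ runs over the Gaussian inputs of the task. As $\Lambda\to\infty$, their Gram matrix tends to the identity and their components in $\mathcal C$ tend to zero, in probability. Hence $P_n-P_n^0\to0$ on $\mathcal C$. Each $P_n^0$ preserves $\mathcal C$, so we can telescope again. With $\hat h_n=\langle a,M_na\rangle$, we obtain for large $\Lambda$
$$\Pr\Big(\max_n|\hat h_n-h(t_n)|\le\varepsilon/2\Big)\ge1-3\varepsilon/4.\tag{S.8}$$

**The target.** The isotropic part of $\Sigma$ has $\Lambda^6$ eigenvalues equal to $(1-\varepsilon)\Lambda^{-4}$, and $p'$ contributes $O(\Lambda^{-2})$. Therefore
$$\|\Sigma-(1-\varepsilon)aa^\top\|_{\rm HS}=O(1/\Lambda).$$
The operator $A_n=M_n-\hat h_nI$ has norm at most $2$ and satisfies $\langle a,A_na\rangle=0$. Given the training inputs, it follows that
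$$\mathbb E_{\bar w}\|\bar f-f_n-\hat h_n\bar f\|_{L^2(p)}^2=\operatorname{tr}(\Sigma A_n\Sigma A_n^\top)=O(1/\Lambda).$$
Also $\mathbb E\|\bar f\|^2_{L^2(p')}=O(\Lambda^{-2})$. On the other hand, $\|\bar f\|^2_{L^2(p)}\ge(1-\varepsilon)\langle\bar w,a\rangle^2$, and $\langle\bar w,a\rangle$ is Gaussian with variance at least $1-\varepsilon$. Since $K$ is fixed,
$$\frac{\max_n\|\bar f-f_n-\hat h_n\bar f\|_{L^2(p)}+\|\bar f\|_{L^2(p')}}{\|\bar f\|_{L^2(p)}}\longrightarrow0$$
in probability. For large $\Lambda$, this ratio is at most $\varepsilon/2$ with probability at least $1-\varepsilon/4$. Together with (S.8), this proves both inequalities. ∎
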